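\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cd}{\overset{d}{\longrightarrow}}
\newcommand{\ed}{\overset{d}{=}}
\DeclareMathOperator{\Av}{Av}

\title{Magnitudes determine the temporal clustering of extreme events,
with applications to long-memory Gaussian sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustered extreme events are often modelled by keeping the classical description of their sizes and replacing the exponential inter-exceedance times by Mittag-Leffler, Weibull or gamma distributed ones. We show that asymptotically these two choices cannot be made separately. For an arbitrary stationary sequence of events with finite mean waiting time, asymptotically independent excesses force every limit of the exceedance times to be a Poisson process with a random rate. Short-range clustering of the excesses forces the corresponding compound process. We assume no mixing condition and no independence between magnitudes and times. Every random rate occurs, which gives the exact class of limit laws. This class contains the mixed Mittag-Leffler distribution, even for equidistant observations. A fractional compound Poisson \emph{process}, however, can only arise if the limiting excesses stay below a random ceiling. As an application, we prove that every stationary Gaussian sequence whose correlations tend to zero, however slowly and irregularly, has Poisson exceedance times up to a random scale at almost all thresholds.
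\end{abstract}

\section{Introduction}

In meteorology, hydrology and seismology the return times of extreme events matter as much as their sizes. The classical peaks-over-threshold model makes one assumption on each: the excesses over a high threshold are independent, and the exceedance times form a Poisson process. Since observed exceedances cluster, the second assumption is often given up, and the \emph{inter-exceedance times} (IETs) receive a non-exponential distribution.

Two such alternatives are supported by limit theorems. Short-range dependent magnitudes lead to a compound Poisson process (Hsing et al., 1988; Ferro and Segers, 2003). Waiting times with infinite mean lead to a fractional Poisson process with Mittag-Leffler IETs (Hees et al., 2021), which Blender et al.\ (2015) apply to cyclones. Mathieu et al.\ (2023) combine both mechanisms into the \emph{fractional compound Poisson process} (FCPP). They find a significant Mittag-Leffler component in vorticity extremes at many locations. The FCPP also appears for dynamical systems with an infinite invariant measure (Bansard-Tresse, 2024).

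These theorems give sufficient conditions. They leave open whether there are further mechanisms, and they do not cover the cyclone data, whose waiting times are bounded. Long memory in the magnitudes, or a feedback between magnitudes and times, might produce the same limit or an entirely different one.

Little is known about this converse question. Without assumptions, any stationary sequence with mean at most one is a limit of normalised return times to suitable rare sets (Zweim\"uller, 2016). Rare independent thinnings can only converge to Cox processes (R\'enyi, 1956; Kallenberg, 1975), but these include the fractional Poisson process. Corral (2009) shows that marked renewal processes, and one model with short-range correlations, are attracted to exponential or Mittag-Leffler IETs; see also Molchan (2005). He suggests that long-range correlations are needed to escape from these limits. Downarowicz and Lacroix (2011) obtain a one-sided comparison with the exponential law for cylinder sets of processes with positive entropy. Zweim\"uller (2022) derives Poisson times and independent positions from compactness conditions on the dynamics.

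Our aim is to answer the converse question from the successive excesses alone, listed in their order of occurrence and without their dates. If this list is asymptotically short-range dependent and the mean waiting time is finite, then it determines the limit of the IETs up to one common random factor (Theorem~\ref{thm:types}). A limit need not be assumed to exist: if the IETs have a deterministic order of magnitude, the same description holds outside a set of thresholds of density zero (Theorem~\ref{thm:most}). Theorem~\ref{thm:ceiling} needs no condition on the excesses and shows what an FCPP limit requires. Theorem~\ref{thm:gauss} treats all Gaussian sequences with vanishing correlations, without the rate condition of Berman (1964) or any substitute for it.

The proofs view the exceedances of a threshold as a thinning of those of a lower one, as do Corral (2009) and Downarowicz and Lacroix (2011). We show that irregular spacing at the lower threshold makes typical IETs grow faster than the reciprocal exceedance probability. Kac's formula leaves no room for such growth at a positive fraction of thresholds. Averaging over scales in this way is inspired by local entropy averages (Hochman and Shmerkin, 2012).

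Section~\ref{sec:setting} fixes the setting and explains the difficulty raised by the cyclone data. Section~\ref{sec:laws} contains the general theorems, and Section~\ref{sec:gauss} applies them to Gaussian sequences. Section~\ref{sec:other} uses other clustering processes to show that the results are sharp. Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Material that follows it.

\section{Events with a finite mean waiting time}\label{sec:setting}

Let $(X_n,W_n)_{n\in\Z}$ be strictly stationary, where $X_n$ is the magnitude of the $n$-th event and $W_n>0$ is the time since the previous event. Equidistant observations have $W_n\equiv1$. Throughout, $X_0$ has a continuous distribution function. The sequence need not be ergodic, and its two components may depend on each other in any way.

Put $p(u)=\PP(X_0>u)$, so that $\xi_n=-\log p(X_n)$ is standard exponential. We label a threshold $u$ by its \emph{level} $\ell=-\log p(u)$ and write $\PP_\ell=\PP(\,\cdot\mid\xi_0>\ell)$. Under $\PP_\ell$, let $\dots<\tau_{-1}<\tau_0=0<\tau_1<\dots$ be the indices with $\xi_n>\ell$. The IETs and the standardised excesses are
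\[
D_j(\ell)=\sum_{\tau_{j-1}<n\le\tau_j}W_n,\qquad V_j(\ell)=\xi_{\tau_j}-\ell,\qquad j\in\Z .
\]
They form a stationary sequence under $\PP_\ell$, and each $V_j(\ell)$ is standard exponential. The variable $D_1(\ell)$ is the IET $T(u)$ of Mathieu et al.\ (2023). Convergence of sequences refers to finite-dimensional distributions under $\PP_\ell$ as $\ell\to\infty$, and all limits are finite. Normalising functions $b(\ell)>0$ are deterministic and measurable, with $\log b$ locally bounded.

The formula of Kac (1947) gives
\begin{equation}\label{eq:mean}
\E_\ell D_1(\ell)\le e^{\ell}\,\E W_1 .
\end{equation}
The cyclone data are recorded on a six-hourly grid, so $\E W_1<\infty$. The FCPP theorem of Mathieu et al.\ (2023) has a tail parameter $\beta<1$ and a scale of order $p(u)^{-1/\beta}=e^{\ell/\beta}$, up to a slowly varying factor. This scale is excluded by \eqref{eq:mean}. That does not settle the matter, because limits with infinite mean remain possible on scales $b(\ell)=o(e^\ell)$. We therefore allow every normalisation.

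\section{Limit laws for inter-exceedance times}\label{sec:laws}

\subsection*{Background}

Let $\varepsilon_0$ be the Dirac measure at zero, $\mathrm{Exp}(\theta)$ the exponential law with rate $\theta$, and $\mathrm{ML}(\beta,\sigma)$ the law with Laplace transform $1/(1+(\sigma s)^\beta)$. For an extremal index $\theta\in(0,1]$, the limit laws of Ferro and Segers (2003) and of Mathieu et al.\ (2023) are
\[
\PP_\theta=(1-\theta)\varepsilon_0+\theta\,\mathrm{Exp}(\theta),\qquad
\PP_{\beta,\theta}=(1-\theta)\varepsilon_0+\theta\,\mathrm{ML}(\beta,\theta^{-1/\beta}).
\]
Both rest on a mixing condition for events that are far apart in the series. Our condition does not refer to distances in the series at all.

\begin{condition}\label{con:excess}
\textup{(i)} $(V_j(\ell))_{j\in\Z}\cd(V_j)_{j\in\Z}$ for some sequence $(V_j)$.

\textup{(ii)} Regard $(V_j)$ as an equidistant series. Given $V_0>s$, let $N_j(s)$ be its IETs and $V_j^s$ its excesses for the threshold $s$. As $s\to\infty$, the sequence $(e^{-s}N_j(s),V^s_j)_{j\in\Z}$ converges in distribution to an ergodic sequence $(G_j,V'_j)_{j\in\Z}$ with $\E G_1=1$.
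\end{condition}

The sequence $(V^s_j)$ is the limit of $(V_j(\ell+s))$, so it has the law of $(V_j)$. Hence $(V_j)$ is ergodic, and we write $(G_j,V_j)$ for the limit in (ii). Its law is determined by the law of $(V_j)$.

\begin{remark}\label{rem:examples}
The basic case is that of \emph{asymptotically independent excesses}, meaning that \textup{(i)} holds with i.i.d.\ $V_j$. Then \textup{(ii)} is automatic, and the $G_j$ are i.i.d.\ standard exponential and independent of $(V_j)$.

For the max-autoregressive magnitudes in Mathieu et al.\ (2023), $(V_j)$ is the Markov chain that decreases by $-\log(1-\theta)$ as long as it stays positive, and otherwise restarts from a new standard exponential value. Here \textup{(ii)} holds with i.i.d.\ $G_j\sim\PP_\theta$, which describe a compound Poisson process.
\end{remark}

\subsection*{The class of all limits}

Our first result is a theorem of extremal types for the times. Its case $d=1$ assumes only that a single IET has a limit law.

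\begin{theorem}\label{thm:types}
Assume $\E W_1<\infty$ and Condition~\ref{con:excess}. Let $d\in\N\cup\{\infty\}$ and suppose that $(D_j(\ell)/b(\ell))_{j=1}^d\cd(T_j)_{j=1}^d$ with $\PP(T_1>0)>0$. Then
\[
(T_j)_{j=1}^d\ed(\Lambda G_j)_{j=1}^d
\]
for a random variable $\Lambda\in[0,\infty)$ that is independent of $(G_j)$.

Conversely, let $(V_j)$ be any limit allowed by Condition~\ref{con:excess}, and let $\Lambda\in[0,\infty)$ have any distribution. Then there is an equidistant, stationary and strongly mixing series whose excesses converge to $(V_j)$ and whose normalised IETs converge to $(\Lambda G_j)_{j\ge1}$.
\end{theorem}

\begin{remark}\label{rem:ml}
Let $G_1\sim\PP_\theta$. By Bernstein's theorem, the nonzero limit laws of one IET are exactly those with mass at least $1-\theta$ at zero and a completely monotone survival function.
\begin{enumerate}
\item The law $\PP_{\beta,\theta}$ is among them. It corresponds to $\Lambda=\theta^{1-1/\beta}\Sigma_1/\Sigma_2$, where the $\Sigma_i$ are independent with Laplace transform $\exp(-s^\beta)$. So it has an asymptotic justification for equidistant data.
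\item Zero-inflated Weibull and gamma laws are possible for shape parameters up to one, and impossible for larger ones. A discrete version of the former is fitted to heat days by Mendel et al.\ (2026).
\item For $d=\infty$ we have $\Lambda=\lim_n(T_1+\dots+T_n)/n$, so an ergodic limit has constant $\Lambda$. In particular, the Poisson process is the only renewal limit that is compatible with asymptotically independent excesses.
\end{enumerate}
\end{remark}

Theorem~\ref{thm:types} presupposes a limit. The next theorem produces one. We say that the IETs \emph{follow the excesses at almost all levels} if there are a set $\mathcal L\subset(0,\infty)$ with $|\mathcal L\cap[0,L]|/L\to1$ as $L\to\infty$ and positive random variables $B(\ell)$ such that
\begin{equation}\label{eq:follow}
\big(D_j(\ell)/B(\ell),\,V_j(\ell)\big)_{j\ge1}\cd(G_j,V_j)_{j\ge1}
\qquad\text{as }\ell\to\infty,\ \ell\in\mathcal L .
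\end{equation}
In our proofs $B(\ell)$ is the average of the first $M(\ell)$ IETs, for a deterministic $M(\ell)$.

\begin{theorem}\label{thm:most}
Assume $\E W_1<\infty$ and Condition~\ref{con:excess}. Suppose that for some $b$,
\begin{equation}\label{eq:tight}
\lim_{m\to\infty}\limsup_{\ell\to\infty}\;
\PP_\ell\Big(D_1(\ell)>m\,b(\ell)\ \text{ or }\ \sum_{j=1}^mD_j(\ell)<\frac{b(\ell)}{m}\Big)=0 .
\end{equation}
Then the IETs follow the excesses at almost all levels, and $\log b(\ell)\sim\ell$.
\end{theorem}

Assumption \eqref{eq:tight} holds, for example, if $\log(D_1(\ell)/b(\ell))$ is tight as $\ell\to\infty$. The sum allows for short IETs within clusters. The last assertion says that the scale is $p(u)^{-1+o(1)}$, whatever the tail of the limit law.

\subsection*{The fractional compound Poisson process}

We now drop Condition~\ref{con:excess}. The IETs of an FCPP with finite mean cluster size, such as an i.i.d.\ sequence with law $\PP_{\beta,\theta}$, are ergodic and satisfy
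\begin{equation}\label{eq:stable}
n^{-1/\beta}(T_1+\dots+T_n)\cd\Sigma\qquad\text{for some }\Sigma\in(0,\infty).
\end{equation}

\begin{theorem}\label{thm:ceiling}
Let $0<\beta<\alpha\le1$ and $\E W_1^\alpha<\infty$. Suppose that $(D_j(\ell)/b(\ell))_{j\ge1}$ converges to an ergodic sequence that satisfies \eqref{eq:stable}. Then, along some sequence of levels tending to infinity, the excesses converge to a sequence $(V_j)$ with
\[
\PP\Big(\sup_{j\in\Z}V_j>k\Big)\le e^{-(1-\beta/\alpha)k}\qquad\text{for all }k\in\N .
\]
\end{theorem}

Each $V_j$ is exponential, yet the whole sequence lies below a finite random ceiling. No ergodic sequence has this property. We obtain a converse to the FCPP theorem of Mathieu et al.\ (2023): if the excesses have an ergodic limit, then an FCPP with parameter $\beta<1$ requires $\E W_1^\alpha=\infty$ for every $\alpha>\beta$.

\begin{remark}
The distribution of a single IET cannot distinguish a random rate from heavy-tailed waiting times, but pairs of IETs can. Suppose that Theorem~\ref{thm:types} applies with $d=2$, asymptotically independent excesses and Mittag-Leffler margins. Then $T_1/(T_1+T_2)$ is uniform. Since $\log G_1$ has variance $\pi^2/6$ and $\log\Sigma_i$ has variance $(\beta^{-2}-1)\pi^2/6$,
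\[
\operatorname{Corr}(\log T_1,\log T_2)=\frac{2(1-\beta^2)}{2-\beta^2}.
\]
For the estimate $\beta=0.77$ at Location C in Mathieu et al.\ (2023) this is $0.58$. A fractional Poisson process gives zero.
\end{remark}

\section{Gaussian sequences with long memory}\label{sec:gauss}

Let $W_n\equiv1$, and let $(X_n)$ be a standardised stationary Gaussian sequence with correlation function $r$. The exceedances are asymptotically Poisson if $r(t)\log t\to0$, and Poisson with a log-normal rate if $r(t)\log t$ has a finite positive limit (Berman, 1964; Mittal and Ylvisaker, 1975; Leadbetter et al., 1983, Chapters 5 and 6). For slower decay there are limit theorems for maxima under monotonicity or regularity conditions on $r$ (Mittal and Ylvisaker, 1975; McCormick, 1980). We need neither a rate nor regularity.

\begin{theorem}\label{thm:gauss}
Suppose only that $r(t)\to0$ as $t\to\infty$.
\begin{enumerate}
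\item[\textup{(a)}] The excesses are asymptotically independent, and the IETs follow them at almost all levels. In particular, as $u\to\infty$ outside a set of density zero,
\[
\Big(\frac{\tau_1}{\tau_{m+1}},\dots,\frac{\tau_m}{\tau_{m+1}}\Big)
\]
converges, for every $m$, to the order statistics of $m$ independent uniform variables.
\item[\textup{(b)}] If $D_1(\ell)/b(\ell)\cd T$, then there is $c>0$ with $\PP(T>t)\le\exp(-c\log^2t)$ for all large $t$. In particular, $\PP_{\beta,\theta}$ with $\beta<1$ is never the limit law.
\end{enumerate}
\end{theorem}

Part (a) does not assume \eqref{eq:tight}, so it is not a special case of Theorem~\ref{thm:most}. Both parts are unchanged by strictly increasing transformations of the magnitudes. They therefore hold for every series with continuous margins and such a Gaussian copula.

\section{Other clustering processes}\label{sec:other}

Mathieu et al.\ (2023) compare the FCPP with log-Gaussian Cox processes. Both kinds of process mark the boundaries of our theorems.

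\begin{proposition}\label{prop:sharp}
Let $\beta\in(0,1)$. There are stationary sequences with $\E W_1<\infty$ of each of the following kinds.
\begin{enumerate}
\item[\textup{(a)}] An equidistant Gaussian sequence with $r(t)\to0$ that satisfies \eqref{eq:tight}, and whose normalised IETs converge along some levels $\ell_k\to\infty$ to those of a log-Gaussian Cox process. The convergence \eqref{eq:follow} fails along these levels.
\item[\textup{(b)}] A sequence with asymptotically independent excesses whose IETs, divided by a common random factor, converge to i.i.d.\ $\mathrm{ML}(\beta,1)$ variables.
\item[\textup{(c)}] A sequence whose deterministically normalised IETs converge to i.i.d.\ $\mathrm{ML}(\beta,1)$ variables and whose excesses have a limit with $\PP(\sup_jV_j>k)=e^{-(1-\beta)k}$.
\end{enumerate}
\end{proposition}

By (a), the exceptional levels in Theorems~\ref{thm:most} and~\ref{thm:gauss} cannot be removed. By (b), assumption \eqref{eq:tight} cannot be omitted from Theorem~\ref{thm:most}. By (c), the bound in Theorem~\ref{thm:ceiling} is attained for $\alpha=1$.

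\section{Conclusion}\label{sec:conclusion}

For stationary events with a finite mean waiting time and short-range dependent excesses, temporal clustering has exactly two asymptotic sources. One is the dependence between successive excesses. The other is a random rate that stays constant over many exceedances. The second source can reproduce the mixed Mittag-Leffler distribution. It does so with dependent IETs and a scale of at most $O(1/p(u))$, so a good fit of this distribution to equidistant data does not support extrapolation with $p(u)^{-1/\beta}$.

These statements are asymptotic and do not judge the fit of the FCPP at a fixed threshold. We have not obtained rates of convergence, and we have not determined exactly which laws of $\Lambda$ occur for Gaussian sequences.

\appendix
\section*{Supplementary Material}

\section{Raising the threshold}

Let $\vartheta$ be an invertible measure preserving map of a probability space. Let $A$ be an event with $q=\PP(A)>0$, and put $\PP_A=\PP(\,\cdot\mid A)$. On $A$, let $\nu_j$, $j\in\Z$, be the successive times of the visits to $A$, with $\nu_0=0$, and let $N_j=\nu_j-\nu_{j-1}$. The first return map preserves $\PP_A$. Kac's formula states that, for measurable $f\ge0$,
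\begin{equation}\label{eq:kac}
q\,\E_A\sum_{t=1}^{N_1}f\circ\vartheta^t=\E(f;\ \text{the orbit visits }A)\le\E f .
\end{equation}
We shall condition on events $A$ of small probability. The following lemma carries approximations over from $\PP$ to $\PP_A$. It replaces any independence between magnitudes and times.

\begin{lemma}\label{lem:transfer}
Consider a sequence of such systems with $q\to0$ and $(qN_j)_{j\ge1}\cd(G_j)_{j\ge1}$ under $\PP_A$, where $(G_j)$ is ergodic with mean one. Put $m=\lceil1/q\rceil$. If events $H\subset A$ satisfy $\PP(\bigcup_{0\le t<m}\vartheta^{-t}H)\to0$, then $\PP_A(H)\to0$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the number of visits to $A$ at times $|t|<m$. For $0\le t<m$, the variable $\kappa\circ\vartheta^t$ is at least the number of visits in $[0,m)$. Hence $\sum_{0\le t<m}(\one_H/\kappa)\circ\vartheta^t$ is at most one, and it vanishes outside the union in the statement. Taking expectations gives $mq\,\E_A(\one_H/\kappa)\to0$, where $mq\ge1$. Finally, $\kappa$ is tight under $\PP_A$, because $\sum_jG_j=\infty$ almost surely and $-\nu_{-n}\ed\nu_n$.
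\end{proof}

Usually $\vartheta$ will be the shift of a stationary sequence $(D_j,V_j)$, and $A=\{V_0>s\}$. We write $S_t=D_1+\dots+D_t$. For the sequence at level $\ell$ we then have $q=e^{-s}$, $\PP_A=\PP_{\ell+s}$ and
\begin{equation}\label{eq:raise}
D_j(\ell+s)=S_{\nu_j}-S_{\nu_{j-1}},\qquad V_j(\ell+s)=V_{\nu_j}(\ell)-s .
\end{equation}
For fixed $s$ these operations commute with weak limits. Indeed, in a stationary limit with exponential margins, almost surely no $V_j$ equals $s$, and on $A$ infinitely many $V_j$ on each side exceed $s$.

The next lemma selects levels above which the normalisation grows slowly, in the manner of the lemma of Pliss (1972).

\begin{lemma}\label{lem:select}
Let $\E W_1^\alpha<\infty$ for some $\alpha\in(0,1]$, and let $(D_j(\ell)/b(\ell))_{j=1}^d\cd(T_j)_{j=1}^d$ with $\PP(T_1>0)>0$. Then there are levels $\ell_n\to\infty$ along which $(D_j(\ell)/b(\ell),V_j(\ell))_{j\in\Z}$ converges to a stationary sequence $(D_j,V_j)_{j\in\Z}$ with the following property. For each $k\in\N$ there is $c_k\in[0,e^{k/\alpha}]$ such that, given $A=\{V_0>k\}$,
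\begin{equation}\label{eq:selfsim}
(S_{\nu_j}-S_{\nu_{j-1}})_{j=1}^d\ed(c_kT_j)_{j=1}^d .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:kac} and subadditivity of $x^\alpha$, we have $\E_\ell D_1(\ell)^\alpha\le e^\ell\E W_1^\alpha$. Since $\PP(T_1>0)>0$, Markov's inequality gives $\log b(\ell)\le\ell/\alpha+O(1)$. So $\log b(\ell)-(1/\alpha+1/n)\ell$ attains its maximum over the integers $\ell\ge n$, at $\ell_n$ say. Then $b(\ell_n+k)/b(\ell_n)\le e^{k/\alpha+k/n}$ for all $k\in\N$.

The normalised sequences are stationary with tight margins, hence tight. Pass to a subsequence along which they converge and each of the above ratios has a limit $c_k$. Now \eqref{eq:selfsim} follows from \eqref{eq:raise} with $s=k$.
\end{proof}

\section{Proofs of Theorems \ref{thm:types} and \ref{thm:ceiling}}

\begin{proof}[Proof of Theorem~\ref{thm:types}, direct part]
Take the limit $(D_j,V_j)$ from Lemma~\ref{lem:select} with $\alpha=1$, and let $\mathcal I$ be its invariant $\sigma$-field. By the ergodic theorem,
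\[
S_t/t\to\Lambda_0:=\E(D_1\mid\mathcal I)\in[0,\infty]\quad\text{almost surely},
\]
and $\PP(\Lambda_0>0)>0$. Since $(V_j)$ is ergodic, every bounded function of $(V_j)$ has a constant conditional expectation given $\mathcal I$. Thus $\Lambda_0$ is independent of $(V_j)$.

Let $A=\{V_0>k\}$, $m=\lceil e^k\rceil$ and $k\to\infty$. Under $\PP_A$, the variable $\Lambda_0$ keeps its law and is independent of $(N_j)$. Moreover, $(N_j/m)\cd(G_j)$ by Condition~\ref{con:excess}.

Fix $x>0$. Almost surely,
\[
\max_{0\le t<m}\Big|\arctan\frac{S_{t+\lfloor xm\rfloor}-S_t}{m}-\arctan(x\Lambda_0)\Big|\to0 .
\]
On $\{\Lambda_0<\infty\}$ this follows from $S_t/t\to\Lambda_0$. On $\{\Lambda_0=\infty\}$, apply the same argument to $\min(D_j,K)$ and let $K\to\infty$. As $\Lambda_0$ is invariant, Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:lln}
\arctan(S_{\lfloor xm\rfloor}/m)-\arctan(x\Lambda_0)\to0\quad\text{in $\PP_A$-probability}.
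\end{equation}

By \eqref{eq:selfsim} and $c_k\le m$, the variables $S_{N_1}/m$ are tight under $\PP_A$. On the other hand, \eqref{eq:lln} shows for every $K$ that
\[
\liminf_k\PP_A(S_{N_1}/m>K)\ge\PP(\Lambda_0=\infty)\,\PP(G_1>x).
\]
The last factor is positive for small $x$. Hence $\Lambda_0<\infty$ almost surely.

By monotonicity of $S_t$, \eqref{eq:lln} now gives $S_{\lfloor xm\rfloor}/m-x\Lambda_0\to0$ locally uniformly in $x\ge0$, in $\PP_A$-probability. So $(S_{\nu_j}-S_{\nu_{j-1}})/m-\Lambda_0N_j/m\to0$ for each $j\ge1$, and \eqref{eq:selfsim} yields
\[
\big((c_k/m)\,T_j\big)_{j=1}^d\cd(\Lambda_0G_j)_{j=1}^d .
\]
Let $c\in[0,1]$ be a limit point of $c_k/m$. The right-hand side is not identically zero, so $c>0$. Take $\Lambda=\Lambda_0/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:types}, converse part]
Let $Q$ be the prescribed law of $\Lambda$. For $y\ge1$ and $z\ge0$, let $\lambda(y,z)$ be the point of $[y^{-1/2},y^{1/2}]$ closest to $z$. Let $(Y,U)$ be independent of $(V_j)$ with law
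\[
\mu(dy,dz)=c\,y^{-2}\lambda(y,z)\,dy\,Q(dz),\qquad y\ge1 .
\]
A normalising constant $c$ exists because $\lambda(y,z)\le y^{1/2}$. Put $\lambda=\lambda(Y,U)$ and
\[
X_n=\min\{V_n-\log\lambda,\,Y\}.
\]
This sequence is stationary with a continuous margin. For $y>u$,
\[
\PP(X_0>u,\,Y\in dy,\,U\in dz)=c\,y^{-2}\min\{e^{-u},\lambda(y,z)\}\,dy\,Q(dz),
\]
and the minimum equals $e^{-u}$ if $y\le e^{2u}$. Hence $p(u)\sim ce^{-u}/u$. Given $X_0>u$, the law of $(Y/u,U)$ tends to the product of the density $y^{-2}$ on $(1,\infty)$ and $Q$. Therefore $\lambda\cd\Lambda$, while $Y-u$ and $s=u+\log\lambda$ tend to infinity in probability.

The exceedances of $u$ by $(X_n)$ are the exceedances of $s$ by $(V_n)$. Conditioning on $(Y,U)$, we see that the IETs divided by $e^u$ are $(\lambda e^{-s}N_j(s))_j$ and converge to $(\Lambda G_j)_j$. The overshoots $(\min\{V_j^s,Y-u\})_j$ converge to $(V_j)_j$. So do the standardised excesses, since $p(u+x)/p(u)\to e^{-x}$.

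To obtain a mixing series, concatenate i.i.d.\ regimes. Each regime has its own $(Y,U)$, its own copy of $(V_j)$, and length $\lceil e^{2Y}\rceil$. Draw $(Y,U)$ from the law proportional to $\mu(dy,dz)/\lceil e^{2y}\rceil$. The length is integrable and aperiodic, so the stationary version of this regenerative sequence exists and is strongly mixing. The regime that covers the origin has parameter law $\mu$, and the origin is uniformly placed in it. Given $X_0>u$, this regime extends beyond $\pm e^{3u/2}$ with probability tending to one. Any fixed number of IETs spans only $O_\PP(e^u)$ steps, so the limits are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Take $(D_j,V_j)$ from Lemma~\ref{lem:select} with $d=\infty$. Then $(D_j)$ is ergodic and $n^{-1/\beta}S_n\cd\Sigma$.

This convergence persists under conditioning on any event of positive probability, by the following argument of Eagleson (1976). Let $\phi$ be bounded and Lipschitz and let $f$ be bounded. In $\E[f\phi(n^{-1/\beta}S_n)]$ we may replace $f$ by its conditional expectation given $(D_j)$. Since $n^{-1/\beta}(S_n\circ\vartheta-S_n)\to0$ in probability, we may then replace it, with error $o(1)$, by any of its ergodic averages. These tend to $\E f$ in $L^1$.

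Fix $k$, and put $A=\{V_0>k\}$ and $\rho=\PP(A\mid\mathcal I)$. Under $\PP_A$ we have $\rho>0$ and $\nu_n/n\to1/\rho$ almost surely. Condition further on $1/\rho$ lying in a short interval, and use the monotonicity of $S_t$ and the preceding paragraph. This gives
\[
n^{-1/\beta}S_{\nu_n}\cd\rho^{-1/\beta}\Sigma\quad\text{under }\PP_A,
\]
with $\Sigma$ independent of $\rho$. By \eqref{eq:selfsim}, the same variables converge to $c_k\Sigma$. Hence $c_k>0$ and
\[
\log\Sigma-\beta^{-1}\log(\rho\,c_k^\beta)\ed\log\Sigma .
\]
The characteristic function of $\log(\rho\,c_k^\beta)$ therefore equals one near the origin. So $\rho=c_k^{-\beta}$ almost surely on $A$. On the invariant event $\{\rho=0\}$, almost surely no $V_j$ exceeds $k$. Thus
\[
\PP\Big(\sup_jV_j>k\Big)\le\PP(\rho>0)=\E(\one_A/\rho)=e^{-k}c_k^\beta\le e^{-(1-\beta/\alpha)k}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:most}}

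Write $\Av f=\limsup_{L\to\infty}L^{-1}\int_0^Lf(\ell)\,d\ell$. At level $\ell$, put $S^+_m=S_m=\sum_{j=1}^mD_j(\ell)$ and $S^-_m=\sum_{j=1-m}^0D_j(\ell)$. Define
\[
g(x)=\tfrac12\min\{-\log x,2\}+\tfrac12\min\{-\log(1-x),2\}-\log2,\qquad x\in[0,1].
\]
The function $g$ is continuous and nonnegative, and it vanishes only at $1/2$. This follows from $x(1-x)\le1/4$ if neither truncation is active, and from $1>\log2$ otherwise. Thus
\[
\gamma_i(\ell)=\E_\ell\,g(S_{2^i}/S_{2^{i+1}})
\]
measures how much the durations of two adjacent blocks of $2^i$ IETs differ.

\begin{lemma}\label{lem:dyadic}
For integers $0\le i_0<I$,
\[
\sum_{i=i_0}^{I-1}\big(\gamma_i(\ell)+\log2\big)\le\frac12\sum_{\pm}\E_\ell\min\big\{\log(S^\pm_{2^I}/S^\pm_{2^{i_0}}),\,2I\big\}.
\]
\end{lemma}

\begin{proof}
By stationarity, $S^-_m/S^-_{2m}\ed1-S^+_m/S^+_{2m}$. Hence
\[
\gamma_i(\ell)+\log2=\frac12\sum_\pm\E_\ell\min\big\{\log(S^\pm_{2^{i+1}}/S^\pm_{2^i}),\,2\big\}.
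\]
Sum over $i$.
\end{proof}

\begin{lemma}\label{lem:core}
Assume Condition~\ref{con:excess} and
\begin{equation}\label{eq:flat}
\lim_{I\to\infty}\frac1I\Av\sum_{i=0}^{I-1}\gamma_i=0 .
\end{equation}
Then the IETs follow the excesses at almost all levels.
\end{lemma}

\begin{proof}
Fix a metric bounded by one for weak convergence on $(\R^2)^\N$. Let $f(\ell)$ be the infimum over $M\in\N$ of the distance between the laws of $(MD_j(\ell)/S_M,V_j(\ell))_{j\ge1}$ and $(G_j,V_j)_{j\ge1}$. It suffices to prove $\Av f=0$, since $f$ then tends to zero outside a set of density zero.

For $i\in\N$ put $\ell'=\ell+i\log2$. Apply \eqref{eq:raise} with $s=i\log 2$, so that $m=1/q=2^i$. By Condition~\ref{con:excess}(i), the law of $(N_j/m,V_j(\ell'))_{j\ge1}$ under $\PP_{\ell'}$ converges as $\ell\to\infty$. Choose $L_i$ such that it is within $1/i$ of its limit for $\ell\ge L_i$. We claim that for every $\epsilon>0$ there is $n\in\N$ such that
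\begin{equation}\label{eq:claim}
f(\ell+i\log2)\le\epsilon+n\sum_{h=0}^n\gamma_{i-h}(\ell)\qquad\text{whenever }i\ge n,\ \ell\ge L_i .
\end{equation}

Otherwise choose a violating pair $(i,\ell)$ for each $n$, and let $n\to\infty$. Along this sequence $f(\ell')>\epsilon$. Since $f\le1$, we also have $\gamma_{i-h}(\ell)\to0$ for each fixed $h$. By Condition~\ref{con:excess}(ii),
\begin{equation}\label{eq:counts}
(N_j/m,V_j(\ell'))_{j\ge1}\cd(G_j,V_j)_{j\ge1}\quad\text{under }\PP_{\ell'} .
\end{equation}

For $K\in\N$ let $\Delta_K=\max_{0\le t\le Km}|S_t/S_m-t/m|$, with sums taken at level $\ell$. Fix $h$. By stationarity and $\gamma_{i-h}(\ell)\to0$, each of the first $K2^h$ blocks of $m2^{-h}$ IETs has duration $(1+o_\PP(1))S_{m2^{-h}}$ under $\PP_\ell$. Monotonicity of $S_t$ gives $\Delta_K\le2^{-h}+o_\PP(1)$. As $h$ is arbitrary, $\Delta_K\to0$ in $\PP_\ell$-probability.

If $\Delta_{K+1}\le\delta\le1/4$, then for $0\le t<m$,
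\[
\Delta_K\circ\vartheta^t\le\frac{2\delta+2K\delta}{1-2\delta}\le4(K+1)\delta .
\]
So Lemma~\ref{lem:transfer} shows that $\Delta_K\to0$ in $\PP_{\ell'}$-probability as well. With \eqref{eq:raise} and \eqref{eq:counts} we obtain $(D_j(\ell')/S_m,V_j(\ell'))_{j\ge1}\cd(G_j,V_j)_{j\ge1}$. Since $(G_1+\dots+G_M)/M\to1$ almost surely, this implies $f(\ell')\to0$. This contradiction proves \eqref{eq:claim}.

Sum \eqref{eq:claim} over $n\le i<I$ and average over $\ell$. Shifting the argument of $f$ changes its averages by $o(1)$, so
\[
(I-n)\Av f\le(I-n)\epsilon+n(n+1)\Av\sum_{i=0}^{I-1}\gamma_i .
\]
Divide by $I$, let $I\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
Put $a=\log b$ and fix $\epsilon\in(0,1/5)$. Choose $x$ with $\E\min(G_1,x)>1-\epsilon$. By \eqref{eq:tight}, there are $i_0$ and $C$ such that, for large $\ell$,
\begin{equation}\label{eq:two}
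\PP_\ell\big(S_{2^{i_0}}<2^{-i_0}b(\ell)\big)\le\epsilon,\qquad
\PP_\ell\big(D_1(\ell)>Cb(\ell)\big)\le\frac{\epsilon}{x+1}.
\end{equation}
The first bound and \eqref{eq:mean} imply $a(\ell)\le\ell+O(1)$.

Let $\ell'=\ell+I\log2$, $q=2^{-I}$ and $A=\{V_0(\ell)>I\log2\}$. Take $I$ large, and then $\ell$ large. Condition~\ref{con:excess} gives $\E_{\ell'}\min(qN_1,x)>1-\epsilon$, while $\E_{\ell'}(qN_1)\le1$ by \eqref{eq:kac}. Hence $\E_{\ell'}(qN_1-x)^+<\epsilon$. Again by \eqref{eq:kac}, the orbit visits $A$ with $\PP_\ell$-probability at least $1-\epsilon$.

On this event, the first $2^I$ IETs of level $\ell$ are covered by IETs of level $\ell'$. The number needed is one plus the number of visits to $A$ at times $1,\dots,2^I-1$. By Markov's inequality it exceeds $1+1/\epsilon$ with probability at most $\epsilon$. An IET of level $\ell'$ that consists of $N$ IETs of level $\ell$ takes part in the cover for $N+2^I-1$ starting positions. By stationarity, the expected number of covering IETs longer than $Cb(\ell')$ is therefore at most
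\[
\E_{\ell'}\big(qN_1+1;\ D_1(\ell')>Cb(\ell')\big)\le2\epsilon .
\]
Altogether, $\PP_\ell(S_{2^I}>(1+1/\epsilon)Cb(\ell'))\le4\epsilon$.

Combine this with \eqref{eq:two} and $S_m^-\ed S^+_m$. For either sign, with probability at least $1-5\epsilon$,
\[
0\le\log(S^\pm_{2^I}/S^\pm_{2^{i_0}})\le a(\ell')-a(\ell)+C',
\]
where $C'$ depends on $\epsilon$ but not on $I$ or $\ell$. In particular, the right-hand side is nonnegative. Lemma~\ref{lem:dyadic} now gives
\begin{equation}\label{eq:budget}
\sum_{i=i_0}^{I-1}\gamma_i(\ell)+(I-i_0)\log2\le a(\ell+I\log2)-a(\ell)+C'+10\epsilon I .
\end{equation}

For fixed $s>0$ we have $\int_0^L(a(\ell+s)-a(\ell))\,d\ell\le sL+O(1)$, because the integral telescopes and $a(\ell)\le\ell+O(1)$. So \eqref{eq:budget} yields
\[
\Av\sum_{i=i_0}^{I-1}\gamma_i\le i_0\log2+C'+10\epsilon I .
\]
As $g$ is bounded and $\epsilon$ is arbitrary, \eqref{eq:flat} holds, and Lemma~\ref{lem:core} applies. Finally, drop the $\gamma_i$ in \eqref{eq:budget} and iterate in $\ell$. Letting $I\to\infty$ and $\epsilon\to0$ gives $\liminf a(\ell)/\ell\ge1$.
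\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $u=u_\ell$ be the threshold of level $\ell$, and $p=p(u)$. Then $\varphi(u)\sim up$ and $u(u_{\ell+s}-u)\to s$. In particular, $x_j=u(X_{\tau_j}-u)$ satisfies $x_j-V_j(\ell)\to0$ in probability. Since $d\ell/du\sim u$, a set of levels of density zero corresponds to a set of thresholds of density zero.

As $r(t)\to0$, the spectral measure has no atoms. So all finite-dimensional distributions are nondegenerate, and $\sup_{t\ne0}|r(t)|<1$. Put $\bar r(n)=\sup_{|t|\ge n}|r(t)|$. The variables
\[
Z_t=\frac{X_t-r(t)X_0}{1-r(t)},\qquad t\ne0,
\]
are jointly independent of $X_0$, and
\begin{equation}\label{eq:couple}
X_t-u=(1-r(t))(Z_t-u)+r(t)(X_0-u).
\end{equation}
Thus $(Z_t)$ has the same law under every $\PP_\ell$. This will take the place of \eqref{eq:tight}.

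Let $0<\sigma_1(\ell)<\sigma_2(\ell)<\dots$ and $0>\sigma_{-1}(\ell)>\dots$ be the times with $Z_t>u_\ell$. They are finite, because $(X_t)$ is ergodic and $r(t)\to0$. Both $|\sigma_{\pm1}(\ell)|$ increase to infinity with $\ell$. By \eqref{eq:couple}, $\PP_\ell(X_t>u)\to0$ for fixed $t\ne0$, so each IET tends to infinity in probability.

\subsection*{Step 1: the excesses are asymptotically independent}

Fix integers $m\ge1$ and $0\le j\le m$, and a smooth function $F$ with compact support in $(0,\infty)^{m+1}$. For $J=\{0=t_0<\dots<t_m\}$ let $J'=\{0,\dots,t_m\}\setminus J$ and
\[
F_J=F\big(u(X_{t_0}-u),\dots,u(X_{t_m}-u)\big),\qquad\chi_J=\prod_{t\in J'}\one\{X_t\le u\}.
\]
Then $\sum_J\E(F_J\chi_J)=p\,\E_\ell F(x_0,\dots,x_m)$. Let $\chi_{J,t}$ be $\chi_J$ without its factor for $t$. Gaussian integration by parts gives
\begin{align*}
\E(X_{t_j}F_J\chi_J)={}&u\sum_{i=0}^mr(t_i-t_j)\,\E\big((\partial_iF)_J\chi_J\big)\\
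&-\varphi(u)\sum_{t\in J'}r(t-t_j)\,\E(F_J\chi_{J,t}\mid X_t=u).
\end{align*}
Divide by $up$ and sum over $J$. The left-hand side becomes $\E_\ell F+o(1)$, since $F$ has compact support. The first term on the right becomes $\E_\ell\partial_jF+o(1)$, since the IETs tend to infinity.

In the second term, shift $t$ to the origin. The map $(J,t)\mapsto J-t$ is injective. Given $X_0=u$, the exceedance times are exactly the $\sigma_i(\ell)$, by \eqref{eq:couple}. The shifted integrand vanishes unless $J-t$ consists of $m+1$ consecutive such times, with at least one on each side of the origin. There are $m$ such sets. The absolute value of the second term is therefore at most
\[
\frac{\varphi(u)}{up}\,m\,\|F\|_\infty\,\E\,\bar r\big(\min\{\sigma_1(\ell),|\sigma_{-1}(\ell)|\}\big)\to0 .
\]

Any weak limit $\mu$ of the laws of $(x_0,\dots,x_m)$ has exponential margins, so it is carried by the open orthant. It satisfies $\int F\,d\mu=\int\partial_jF\,d\mu$ for all $F$ and $j$. This says that $e^{x_0+\dots+x_m}\mu$ has zero gradient as a distribution, so it is a multiple of Lebesgue measure. Hence the excesses are asymptotically independent, and Condition~\ref{con:excess} holds.

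\subsection*{Step 2: comparison with the exceedances of $(Z_t)$}

For fixed $M$ we claim that
\begin{equation}\label{eq:same}
\PP_\ell\big(\tau_j=\sigma_j(\ell)\text{ for }1\le j\le M\big)\to1 .
\end{equation}
Let $\epsilon>0$. Since $x_0$ is tight, there is $n$ such that $\bar r(n)x_0\le\epsilon$ with probability at least $1-\epsilon$ for large $\ell$. With probability tending to one, neither $X_t$ nor $Z_t$ exceeds $u$ for $0<t<n$. On these events, \eqref{eq:couple} shows that $|X_t-u|\le\epsilon/u$ at every $t>0$ at which exactly one of $X_t$ and $Z_t$ exceeds $u$. By \eqref{eq:kac}, the expected number of $t\in(0,\tau_M]$ with $|X_t-u|\le\epsilon/u$ is at most
\[
M\,\PP(|X_0-u|\le\epsilon/u)/p\to M(e^\epsilon-e^{-\epsilon}).
\]
Letting $\epsilon\to0$ proves \eqref{eq:same}. By \eqref{eq:couple}, it follows that $u(Z_{\sigma_j(\ell)}-u)-x_j\to0$ in probability. Hence, for fixed $j\ge1$ and $s>0$,
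\begin{equation}\label{eq:survive}
\PP\big(Z_{\sigma_j(\ell)}>u_{\ell+s}\big)\to e^{-s}.
\end{equation}

\subsection*{Step 3: proof of part (a)}

Fix $I\ge2$, and put $M=2^I$ and $s=I\log2+\log I$. By \eqref{eq:survive} and a union bound, $\sigma_1(\ell+s)>\sigma_M(\ell)$ outside an event of probability at most $Me^{-s}+o(1)=1/I+o(1)$. Together with \eqref{eq:same} this gives
\begin{equation}\label{eq:growth}
\E_\ell\min\Big\{\log\frac{S_M}{S_1},\,2I\Big\}\le\E\min\Big\{\log\frac{\sigma_1(\ell+s)}{\sigma_1(\ell)},\,2I\Big\}+2+o(1).
\end{equation}
The function $\log\sigma_1(\ell)$ is nonnegative and nondecreasing. So, path by path,
\[
\frac1L\int_0^L\min\Big\{\log\frac{\sigma_1(\ell+s)}{\sigma_1(\ell)},\,2I\Big\}\,d\ell
\le\min\Big\{\frac{s\log\sigma_1(L+s)}{L},\,2I\Big\}.
\]
By \eqref{eq:same} and \eqref{eq:mean}, $\log\sigma_1(L+s)\le L+O_\PP(1)$. The expectation of the right-hand side thus has upper limit at most $s$.

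Hence $\Av$ of the left-hand side of \eqref{eq:growth} is at most $s+2$. The same holds for $S^-$, by time reversal. Lemma~\ref{lem:dyadic} with $i_0=0$ yields
\[
\Av\sum_{i=0}^{I-1}\gamma_i\le s+2-I\log2=\log I+2 .
\]
So \eqref{eq:flat} holds, and Lemma~\ref{lem:core} proves (a).

\subsection*{Step 4: proof of part (b)}

We may assume $\PP(T>0)>0$. By Step 1 and Theorem~\ref{thm:types}, $T$ is a scale mixture of exponentials. So $R(t)=\PP(T>t)$ is continuous and strictly decreasing on $(0,\infty)$, with values in $(0,1)$. By \eqref{eq:same}, $\sigma_1(\ell)/b(\ell)\cd T$.

By \eqref{eq:mean}, $\log b(\ell)-2\ell\to-\infty$. Along the integers, this function therefore reaches a new minimum at infinitely many levels $\ell_n$. After passing to a subsequence, $b(\ell_n)/b(\ell_n-k)\to c_k\le e^{2k}$ for each integer $k\ge0$. Since $\sigma_1(\ell_n-k)\le\sigma_1(\ell_n)$ and $R$ is strictly decreasing, $c_k\ge c_0=1$. Thus
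\begin{equation}\label{eq:void}
\PP\Big(\max_{1\le t\le b(\ell_n)}Z_t\le u_{\ell_n-k}\Big)=\PP\big(\sigma_1(\ell_n-k)>b(\ell_n)\big)\to R(c_k).
\end{equation}

We have $c_k>1$ as soon as $e^{-k}<\PP(T>0)$. Otherwise the ordered variables $\sigma_1(\ell_n-k)\le\sigma_1(\ell_n)$ would have the same limit law after division by $b(\ell_n)$. Their difference would then be $o_\PP(b(\ell_n))$. But by \eqref{eq:survive}, outside an event of probability $e^{-k}+o(1)$, this difference is at least $\sigma_2(\ell_n-k)-\sigma_1(\ell_n-k)$. By \eqref{eq:same}, the latter divided by $b(\ell_n)$ would converge in law to $T$, a contradiction.

The inequality of Ehrhard (1983) states that
\[
\Phi^{-1}\big(\PP(Z\in\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}\big(\PP(Z\in A)\big)+(1-\lambda)\Phi^{-1}\big(\PP(Z\in B)\big)
\]
for a Gaussian vector $Z$, convex sets $A,B$ and $\lambda\in[0,1]$. We use it for a lower deviation bound, as do Paouris and Valettas (2018). It shows that $v\mapsto\Phi^{-1}(\PP(\max_{1\le t\le b(\ell_n)}Z_t\le v))$ is concave. The thresholds $u_{\ell_n-k}$ are asymptotically equally spaced in $k$. So by \eqref{eq:void}, $\psi_k=\Phi^{-1}(R(c_k))$ is a concave sequence.

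Since $\psi_k<\psi_0$ for some $k$, there is $c>0$ with $\psi_k\le-ck$ for all large $k$. Hence
\[
R(e^{2k})\le R(c_k)\le\Phi(-ck)\le e^{-c^2k^2/2}.
\]
Monotonicity of $R$ gives (b), with a smaller constant. \qed

\section{Proof of Proposition \ref{prop:sharp}}

(a) Let $(\eta_t)$ be standard Gaussian white noise. Let $U_1,U_2,\dots$ be independent centred stationary Gaussian processes on $\R$ with covariance $e^{-t^2}$, independent of $(\eta_t)$. Define recursively
\[
X^{[k]}_t=\eta_t+\sum_{i=1}^ka_iU_i(t/n_i),\qquad
a_k=\frac{\operatorname{Var}X_0^{[k-1]}}{v_k},\qquad
n_k=\frac1{\PP(X_0^{[k-1]}>v_k)},
\]
where the thresholds $v_k$ are still to be chosen.

The sequence $X^{[k-1]}$ satisfies Berman's condition. So, as $v_k\to\infty$, the points $(t/n_k,(X^{[k-1]}_t-v_k)/a_k)$ converge to a Poisson process with intensity $dt\,e^{-x}dx$ (Leadbetter et al., 1983, Chapter 5). The exceedances of $v_k$ by $X^{[k]}$ are the points above the graph of $-U_k$. Their times converge to the Cox process with intensity $e^{U_k(t)}$. The mean intensities converge as well, since $n_k\PP(X^{[k]}_0>v_k)\to e^{1/2}$. Hence the counts are uniformly integrable, and the laws seen from an exceedance converge too.

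Let the $v_k$ grow so fast that $a_{k+1}\le a_k/2$ and $n_{k+1}\ge2n_k$, that the law of the scaled IETs of $X^{[k]}$ at $v_k$ is within $1/k$ of its limit, and that all later summands change this law by less than $1/k$. Let $X$ be the standardised infinite sum. Its IETs converge along the corresponding levels to those of the Cox process, which are ergodic with a finite mean. If their ratios were those of i.i.d.\ exponential variables, the ergodic theorem would make the Cox process Poisson. It is not, since its pair correlation is $\exp(e^{-t^2})$. So \eqref{eq:follow} fails along these levels.

It remains to check \eqref{eq:tight}. Since $a_k^2\log n_k$ is bounded, so is $r(t)\log t$. The normal comparison inequality (Leadbetter et al., 1983, Section 4.2) gives
\[
\PP(X_0>u,X_t>u)\le p^2+Cr(t)\exp\{-u^2/(1+r(t))\},\qquad t\ge1.
\]
For a sufficiently small $\zeta>0$, the terms with $t\le p^{-\zeta}$ sum to $o(p)$, because $\sup_{t\ge1}r(t)<1$. For larger $t$ we have $r(t)=O(u^{-2})$, and each term is $O(p^2)$. Thus $\PP_\ell(\tau_1\le\delta e^\ell)\le C'\delta+o(1)$. With \eqref{eq:mean}, this gives \eqref{eq:tight} for $b(\ell)=e^\ell$.

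\medskip
In (b) and (c), let $(\Sigma_n)$ be i.i.d.\ with Laplace transform $\exp(-s^\beta)$, independent of all other variables. Then $\E\min(\Sigma_n,x)\le Cx^{1-\beta}$. A sum of a geometric number of the $\Sigma_n$, with success probability $q\to0$, converges to $\mathrm{ML}(\beta,1)$ after multiplication by $q^{1/\beta}$.

\medskip
(b) Choose $v>1/\beta-1$, and then $c$ with $1/(2\beta v^2)<c<1/(2(1-\beta)v)$. Let $Y$ be centred normal with variance $v$, independent of $(\eta_n)$, and put
\[
X_n=Y+\eta_n,\qquad W_n=\min\{\Sigma_n,e^{cY^2}\}.
\]
The upper bound on $c$ gives $\E W_1<\infty$. Given $X_0>u$, we have $Y/u\to v/(1+v)$ in probability. Given also $Y$, the overshoots are i.i.d.\ and asymptotically exponential with rate $u-Y\sim u/(1+v)$. So the excesses are asymptotically independent.

The conditional exceedance probability $q=1-\Phi(u-Y)$ satisfies
\[
\log q^{-1/\beta}=(1+o_\PP(1))\,Y^2/(2\beta v^2).
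\]
By the lower bound on $c$, the truncation of the $\Sigma_n$ affects a fixed number of IETs with probability tending to zero. Hence $(q^{1/\beta}D_j(\ell))_j$ converges to i.i.d.\ $\mathrm{ML}(\beta,1)$ variables.

\medskip
(c) Let $(E_n)$ be i.i.d.\ standard exponential. Let $Y$ be independent of them with $\PP(Y>y)=y^{-3}e^{-(1/\beta-1)(y-1)}$ for $y\ge1$. Put
\[
X_n=\min\{E_n,Y\},\qquad W_n=\min\{\Sigma_n,Ye^{Y/\beta}\}.
\]
Then $\E W_1\le C\,\E(Y^{1-\beta}e^{(1/\beta-1)Y})<\infty$. Given $X_0>u$, we have $Y>u$, and the other exceedances occur independently with probability $e^{-u}$. The truncation exceeds $ue^{u/\beta}$, so $(e^{-u/\beta}D_j(\ell))_j$ converges to i.i.d.\ $\mathrm{ML}(\beta,1)$ variables.

Since $p(u+x)/p(u)\to e^{-x/\beta}$, the excesses converge to $V_j=\beta^{-1}\min\{E_j,Y'\}$, where $Y'$ is independent of $(E_j)$ and exponential with rate $1/\beta-1$. Hence $\PP(\sup_jV_j>k)=\PP(Y'>\beta k)=e^{-(1-\beta)k}$. \qed

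\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bansard-Tresse, D. (2024). The fractional Poisson process and other limit point processes for rare events in infinite ergodic theory. arXiv:2411.19337.
\item Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.}, 35, 502--516.
\item Blender, R., Raible, C. C., \& Lunkeit, F. (2015). Non-exponential return time distributions for vorticity extremes explained by fractional Poisson processes. \emph{Q. J. R. Meteorol. Soc.}, 141, 249--257.
\item Corral, \'A. (2009). Point-occurrence self-similarity in crackling-noise systems and in other complex systems. \emph{J. Stat. Mech.}, P01022.
\item Downarowicz, T., \& Lacroix, Y. (2011). The law of series. \emph{Ergodic Theory Dynam. Systems}, 31, 351--367.
\item Eagleson, G. K. (1976). Some simple conditions for limit theorems to be mixing. \emph{Theory Probab. Appl.}, 21, 637--642.
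\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53, 281--301.
\item Ferro, C. A. T., \& Segers, J. (2003). Inference for clusters of extreme values. \emph{J. R. Stat. Soc. B}, 65, 545--556.
\item Hees, K., Nayak, S., \& Straka, P. (2021). Statistical inference for inter-arrival times of extreme events in bursty time series. \emph{Comput. Statist. Data Anal.}, 155, 107096.
\item Hochman, M., \& Shmerkin, P. (2012). Local entropy averages and projections of fractal measures. \emph{Ann. of Math.}, 175, 1001--1059.
\item Hsing, T., H\"usler, J., \& Leadbetter, M. R. (1988). On the exceedance point process for a stationary sequence. \emph{Probab. Theory Related Fields}, 78, 97--112.
\item Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.}, 53, 1002--1010.
\item Kallenberg, O. (1975). Limits of compound and thinned point processes. \emph{J. Appl. Probab.}, 12, 269--278.
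\item Leadbetter, M. R., Lindgren, G., \& Rootz\'en, H. (1983). \emph{Extremes and related properties of random sequences and processes}. Springer.
\item Mathieu, C., Mendel, M., Hees, K., \& Fried, R. (2023). Models for temporal clustering of extreme events with applications to mid-latitude winter cyclones. arXiv:2308.14625.
\item McCormick, W. P. (1980). Weak convergence for the maxima of stationary Gaussian processes using random normalization. \emph{Ann. Probab.}, 8, 483--497.
\item Mendel, M., Fried, R., \& Weitzel, N. (2026). Modeling inter-exceedance times of extreme heat days. arXiv:2611.12633.
\item Mittal, Y., \& Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.}, 3, 1--18.
\item Molchan, G. (2005). Interevent time distribution in seismicity: a theoretical approach. \emph{Pure Appl. Geophys.}, 162, 1135--1150.
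\item Paouris, G., \& Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.}, 46, 1441--1454.
\item Pliss, V. A. (1972). On a conjecture of Smale. \emph{Differ. Uravn.}, 8, 268--282.
\item R\'enyi, A. (1956). A characterization of Poisson processes. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, 1, 519--527.
\item Zweim\"uller, R. (2016). The general asymptotic return-time process. \emph{Israel J. Math.}, 212, 1--36.
\item Zweim\"uller, R. (2022). Hitting times and positions in rare events. \emph{Ann. H. Lebesgue}, 5, 1361--1415.
\end{list}

\end{document}
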